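\documentclass[12pt, reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Lin}{{\mathcal L}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\eps}{\varepsilon}

\title{Stabilizing Solutions of an Operator Riccati Integral Equation and the Geometry of Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A nonautonomous linear system with bounded control operator and uniformly finite cost is exponentially stabilized by the solution $P(t)\in\Lin(X,X^*)$ of a Riccati integral equation, provided that the state space $X$ satisfies a Rosenthal inequality and the control space $Y$ is separable and reflexive, with dual of type~2. If $X$ and $Y^*$ contain copies of $\ell_p(X)$ and $\ell_q(Y^*)$, as Bochner spaces do, then the Rosenthal inequality and type~2 are also necessary for all such systems in closed subspaces of $X$ to have a stabilizing linear feedback. For finitely many inputs no condition on $X$ is needed.
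\end{abstract}

\section{Preliminaries}

One of the main uses of the Riccati equation is to turn open-loop controls into a feedback. If every initial state of a linear system in a Hilbert space admits a control of uniformly bounded quadratic cost, then the equation has a bounded solution on the half-line, and this solution gives an exponentially stabilizing linear feedback. See \cite{Datko, Zabczyk} for autonomous systems and \cite{CP, DPI, Gibson} for nonautonomous ones.

In a Banach space $X$ the solution takes values in $\Lin(X,X^*)$. Artamonov \cite{Artamonov} treated the nonautonomous equation on a finite interval for reflexive $X$. Koshkin \cite{Koshkin} solved the algebraic equation, assuming detectability and the existence of a stabilizing feedback. In both papers the nonnegative coefficients $C\in\Lin(X,X^*)$ and $B\in\Lin(X^*,X)$ are given. For stabilization they have to be found, and the usual choice $C=I$ has no analog, since a coercive $C$ makes $X$ isomorphic to a Hilbert space. Stabilizability in Hilbert spaces was characterized by an observability inequality in \cite{TWX}; the Banach space version in \cite{EGST} characterizes the open-loop property only. For autonomous systems with finitely many inputs one can use a spectral decomposition \cite{JN}, but this method does not cover general systems.

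We show that the existence of suitable $C$ and $B$ is governed by two probabilistic inequalities. Let the control space $Y$ be separable and reflexive. If $X$ satisfies the Rosenthal inequality \eqref{Ros} and $Y^*$ has type~2, then every system of uniformly finite cost in a closed subspace of $X$ is stabilized by a Riccati feedback. If $X$ and $Y^*$ contain copies of $\ell_p(X)$ and $\ell_q(Y^*)$ and one of the two conditions fails, then some such system has no stabilizing linear feedback at all. If $\dim Y<\infty$, then a Riccati feedback exists for every $X$. These statements form Theorem~\ref{Main}. We deduce that a uniformly twice differentiable norm on $X$ is sufficient, and we obtain a control-theoretic characterization of Hilbert spaces.

\textbf{1.1.} All spaces are real. An operator $C\in\Lin(X,X^*)$ is \emph{nonnegative} if $\langle Cx,y\rangle=\langle Cy,x\rangle$ and $C[x]:=\langle Cx,x\rangle\geq0$ for all $x,y$. Let $\Q(X)$ be the set of nonnegative operators of norm at most one. It is convex, and compact for the pointwise convergence of forms. For reflexive $Y$ we have $\Q(Y^*)\subset\Lin(Y^*,Y)$. A function $C(\cdot)$ is \emph{weakly continuous} if all the functions $C(\cdot)[x]$ are continuous.

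We write $|a|$, $|a|_1$, $|a|_\infty$ for the $\ell_2$, $\ell_1$, $\ell_\infty$ norms of a scalar sequence and $e_i$ for the unit vectors. The letter $c$ stands for various constants. We use the lemma of Ky Fan \cite[Ch.~9]{DJT}: if each member of a convex family of continuous affine functions on a compact convex set is nonnegative somewhere, then all of them are nonnegative at a common point.

\textbf{1.2.} A \emph{system} $(U,b)$ in the pair $(X,Y)$ consists of a jointly strongly continuous evolution family $\{U_{t,s}\}_{0\leq s\leq t<\infty}\subset\Lin(X)$ with $\|U_{t,s}\|\leq Me^{\omega(t-s)}$ and a bounded strongly measurable function $b\colon\R_+\to\Lin(Y,X)$. Its trajectories are
\begin{equation}\label{Traj}
 x(t)=U_{t,s}x_0+L_{t,s}u,\qquad L_{t,s}u=\int_s^tU_{t,r}b(r)u(r)\,dr .
\end{equation}
The system is \emph{autonomous} if $U_{t,s}=U_{t-s,0}$ and $b$ is constant.

\begin{definition}
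A system has \emph{finite cost} if there is a $\kappa$ such that for all $s\geq0$ and $x_0\in X$ some control satisfies
\[
 \int_s^\infty(\|x(t)\|^2+\|u(t)\|^2)\,dt\leq\kappa\|x_0\|^2 .
\]
A bounded strongly measurable function $K\colon\R_+\to\Lin(X,Y)$ is a \emph{stabilizing feedback} if, for some $c,\gamma>0$, all solutions of \eqref{Traj} with $u(t)=K(t)x(t)$ satisfy $\|x(t)\|\leq ce^{-\gamma(t-s)}\|x_0\|$.
\end{definition}

A system with a stabilizing feedback obviously has finite cost. We study the converse through the half-line version of the equation in \cite{Artamonov}: for all $0\leq t\leq T<\infty$,
\begin{equation}\label{Ric}
 P(t)=U_{T,t}^*P(T)U_{T,t}+\int_t^TU_{r,t}^*\{C(r)-P(r)B(r)P(r)\}U_{r,t}\,dr .
\end{equation}
The adjoint family need not be strongly continuous. We therefore read \eqref{Ric} as an equality of quadratic forms, and a \emph{solution} means a weakly continuous one.

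\textbf{1.3.} Unless it is Gaussian, a \emph{random vector} is symmetric and takes finitely many values. Its norm in $L^q(\Omega;X)$ is $\|\xi\|_q$, and $\xi_1,\xi_2,\dots$ are its independent copies. Put
\[
 \xi^{(m)}=\frac{\xi_1+\dots+\xi_m}{\sqrt m},\qquad
 \rho(\xi)=\max_{C\in\Q(X)}(\E\,C[\xi])^{1/2}.
\]
Then $\rho$ is a seminorm and $\rho(\xi)=\rho(\xi^{(m)})\leq\|\xi^{(m)}\|_2$.

\begin{definition}
We call $X$ a \emph{Rosenthal space} if there are $\nu\in(2,\infty)$ and $D\geq1$ such that
\begin{equation}\label{Ros}
 \|\xi^{(m)}\|_2\leq D\{\rho(\xi)+m^{1/\nu-1/2}\|\xi\|_\nu\}
\end{equation}
for all $m$ and all random vectors $\xi$ in $X$.
\end{definition}

This is the identically distributed case of the vector form of Rosenthal's inequality \cite{Rosenthal} studied by Ledoux \cite{Ledoux}, \cite[Ch.~10]{LT}, with the Gaussian term replaced by the smaller quantity $\rho$. The property passes to isomorphic spaces and to subspaces.

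We recall some standard facts \cite{DJT, LT}. Let $\eps_i$ be independent signs and $g_i$ independent standard Gaussian variables. All finite moments of $\|\sum\eps_ix_i\|$ are equivalent, and so are those of $\|\sum g_ix_i\|$. Moreover, $\|\sum\eps_ix_i\|_q\leq\sqrt{\pi/2}\,\|\sum g_ix_i\|_q$. The space $X$ has \emph{type~2} if $\|\sum\eps_ix_i\|_2^2\leq c_X^2\sum\|x_i\|^2$. In that case
\begin{equation}\label{Type}
 \Big\|\sum\zeta_i\Big\|_q\leq c_q\Big\|\Big(\sum\|\zeta_i\|^2\Big)^{1/2}\Big\|_q,\qquad
 \sum\|\psi_i\|^2\leq c_X^2\Big\|\sum\eps_i\psi_i\Big\|_2^2
\end{equation}
for $1\leq q<\infty$, independent random vectors $\zeta_i$ in $X$, and $\psi_i\in X^*$.

Let $G_\xi$ be the Gaussian vector with the covariance of $\xi$. The finite-dimensional central limit theorem gives, for $q<\infty$,
\begin{equation}\label{CLT}
 \Big\|\sum a_i\xi_i\Big\|_q\to\|G_\xi\|_q\quad\text{as }|a|=1,\ |a|_\infty\to0 .
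\end{equation}
Thus \eqref{Ros} implies $\|G_\xi\|_2\leq D\|\xi\|_2$, and so Rosenthal spaces have type~2.

Besides Dvoretzky's theorem, we need two results from the local theory of Banach spaces.

\begin{theorem}[Pisier \cite{Pisier}]\label{PisierThm}
If $X$ has type~2, then there is a $\Pi\geq1$ such that $\|\sum_{i=1}^m\E(f\mid\xi_i)\|_2\leq\Pi\|f\|_2$ for all $m$ and every mean zero $X$-valued function $f$ of independent variables $\xi_1,\dots,\xi_m$.
\end{theorem}

The operator in this theorem is the coefficient of $e^{-t}$ in the semigroup $\prod_i(\E_i+e^{-t}(I-\E_i))$, where $\E_i$ integrates out $\xi_i$. Pisier shows that such semigroups are bounded in a sector, uniformly in $m$.

\begin{theorem}[Milman; see \cite{FLM}]\label{MilmanThm}
There is a $c_0>0$ such that, for all large $d$, the following holds. If a norm on $\R^d$ satisfies $\|a\|\leq2|a|$ and its median on the Euclidean sphere is at least $1/3$, then $\|a\|\geq|a|/6$ on a subspace of dimension at least $c_0d$.
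\end{theorem}

\section{The Riccati equation on the half-line}

In this section $X$ is arbitrary. The arguments adapt the Hilbert space ones \cite{Datko, Gibson, TWX} and isolate the property of $C$ that replaces coercivity.

\textbf{2.1.} Averaging the identity $x(t)=U_{t,r}x(r)+L_{t,r}u$ over $r\in[t-1,t]$ gives
\begin{equation}\label{Point}
 \|x(t)\|^2\leq c\int_{t-1}^t(\|x(r)\|^2+\|u(r)\|^2)\,dr,\qquad t\geq s+1 .
\end{equation}

\begin{proposition}\label{Step}
If a system has finite cost, then for each $\alpha\in(0,1)$ there are $\tau,\lambda>0$ such that for all $s$ and $x_0$ some control satisfies
\begin{equation}\label{Contr}
 \|u\|_{L^2(s,s+\tau)}\leq\lambda\|x_0\|,\qquad\|x(s+\tau)\|\leq\alpha\|x_0\| .
\end{equation}
Conversely, suppose that this holds for one $\alpha<1$ and for $s=0,\tau,2\tau,\dots$ Then the system $(e^{\gamma(t-s)}U_{t,s},b)$ has finite cost for all small $\gamma\geq0$.
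\end{proposition}
\begin{proof}
Follow a control of cost at most $\kappa\|x_0\|^2$. At some time $r\leq s+\tau-1$ we have $\|x(r)\|^2\leq\kappa\|x_0\|^2/(\tau-1)$. Switch there to a control of cost at most $\kappa\|x(r)\|^2$. By \eqref{Point}, $\|x(s+\tau)\|^2\leq c\kappa^2\|x_0\|^2/(\tau-1)$, and it remains to take $\tau$ large.

For the converse, use the zero control until the next multiple of $\tau$ and then apply \eqref{Contr} repeatedly. Multiplying the state and the control by $e^{\gamma(t-s)}$ gives a trajectory of the rescaled system. Its cost is at most $c\|x_0\|^2$ if $\alpha e^{\gamma\tau}<1$.
\end{proof}

\begin{definition}
A bounded weakly continuous nonnegative function $C\colon\R_+\to\Lin(X,X^*)$ is \emph{detecting} for $U$ if, for some $\tau>0$ and all $s$ and $x$,
\[
 \|U_{s+\tau,s}x\|\leq C(s)[x]^{1/2}+\tfrac12\|x\| .
\]
\end{definition}

For such a $C$, every trajectory satisfies
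\[
 \|x(t+\tau)\|\leq C(t)[x(t)]^{1/2}+\tfrac12\|x(t)\|+c\|u\|_{L^2(t,t+\tau)} .
\]
Take the $L^2$ norm over $[s,T-\tau]$ and estimate $x$ on $[s,s+\tau]$ from \eqref{Traj}. This gives, with $c$ independent of $s$ and $T$,
\begin{equation}\label{Det}
 \int_s^T\|x\|^2dt\leq c\Big\{\|x_0\|^2+\int_s^T(C[x]+\|u\|^2)\,dt\Big\}.
\end{equation}

\begin{proposition}\label{Reg}
Suppose that for each $\beta>0$ there are $\tau,\Lambda>0$ and operators $C_s\in\Lambda\Q(X)$, $s\geq0$, such that
\begin{equation}\label{Raw}
 \|U_{s+\tau,s}x\|^2\leq C_s[x]+\beta^2\|x\|^2,\qquad x\in X .
\end{equation}
Then $U$ has a detecting function, which can be taken constant in the autonomous case.
\end{proposition}
\begin{proof}
In the autonomous case take $C_0$ for $\beta=1/2$. In general, let $M_0$ bound $\|U_{t,s}\|$ for $t-s\leq1$, and take $\beta=1/(2M_0^2)$. For $r\in[s,s+1]$,
\[
 \|U_{s+\tau+1,s}x\|^2\leq M_0^2\,C_r[U_{r,s}x]+\tfrac14\|x\|^2 .
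\]
Average the forms $M_0^2C_r[U_{r,s}x]$ over the $n$ points $r\in[s,s+1)\cap n^{-1}\mathbb Z$. Let $C(s)[x]$ be the limit of these averages along a fixed free ultrafilter. The displayed inequality passes to the limit. For $s<s'<s+1$, comparison of the common terms of the averages gives
\[
 |C(s)[x]-C(s')[x]|\leq c\|x\|\{\|U_{s',s}x-x\|+(s'-s)\|x\|\}.
\]
Hence $C$ is weakly continuous.
\end{proof}

\textbf{2.2.} For Hilbert controls, a detecting function is all that is needed.

\begin{proposition}\label{LQ}
Let $(U,b)$ be a system of finite cost whose control space is a separable Hilbert space, and let $C$ be detecting. Then Eq.~\eqref{Ric} with $B=bb^*$ has a unique bounded nonnegative solution $P$, and $-b^*P$ is a stabilizing feedback.
\end{proposition}
\begin{proof}
Consider the quadratic form $J_s(x_0,u)=\int_s^\infty(C[x]+\|u\|^2)\,dt$ on the linear space of pairs for which it is finite. By Fatou's lemma, the pairs with $x_0=0$ form a Hilbert space with norm $J_s^{1/2}$. Hence each $x_0$ has a unique optimal control, characterized by $J_s$-orthogonality to that space. It depends linearly on $x_0$, and the minimum equals $P(s)[x_0]$, where $P$ is bounded and nonnegative.

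The tail of an optimal pair $(x,u)$ is optimal. Using orthogonality at times $s$ and $T$, we get
\begin{equation}\label{Orth}
 \langle P(s)x(s),y(s)\rangle=\int_s^T\{\langle Cx,y\rangle+(u,v)\}\,dt+\langle P(T)x(T),y(T)\rangle
\end{equation}
for every trajectory $y$ on $[s,T]$ with control $v$. Apply \eqref{Orth} on $[r,T]$ to the uncontrolled trajectory starting at $b(r)v(r)$, and integrate over $r$. Comparison with \eqref{Orth} for $y(t)=L_{t,s}v$ gives $\int_s^T(u+b^*Px,v)\,dt=0$ for all $v$. Thus $u=-b^*Px$ almost everywhere.

The Gronwall inequality now yields $\|x(s+h)-U_{s+h,s}x_0\|\leq ch\|x_0\|$ for $h\leq1$. By \eqref{Orth} with $y(t)=U_{t,s}x_0$,
\[
 |P(s)[x_0]-P(s+h)[U_{s+h,s}x_0]|\leq ch\|x_0\|^2 .
\]
So $P$ is weakly continuous, and $b^*P$ is strongly measurable by the Pettis theorem. By \eqref{Det}, optimal pairs satisfy $\int_s^\infty(\|x\|^2+\|u\|^2)\,dt\leq c\|x_0\|^2$. The first part of the proof of Proposition~\ref{Step} then shows that they decay exponentially, uniformly in $s$.

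Let $y$ be an uncontrolled trajectory. The function $f(t)=P(t)[y(t)]$ is locally Lipschitz. The optimal trajectory starting from $y(t)$ at time $t$ satisfies
\[
 x(t+h)=y(t+h)-L_{t+h,t}(b^*Py)+O(h^2).
\]
Substitute this into \eqref{Orth} on $[t,t+h]$. At almost every Lebesgue point of $bb^*Py$ we obtain $f'=-C[y]+\|b^*Py\|^2$. Integration gives \eqref{Ric}.

Let $Q$ be any bounded nonnegative solution, let $x$ be any trajectory, and put $f(t)=Q(t)[x(t)]$. With $z=U_{t+h,t}x(t)$ and $e=L_{t+h,t}u$,
\[
 f(t+h)-f(t)=\{Q(t+h)[z]-Q(t)[x(t)]\}+\langle Q(t+h)(2z+e),e\rangle .
\]
The term in braces is given by \eqref{Ric}, and $e/h\to b(t)u(t)$ almost everywhere. Hence $f$ is locally absolutely continuous and
\[
 f'=-C[x]-\|u\|^2+\|u+b^*Qx\|^2 .
\]
The control $u=-b^*Qx$ gives $Q\geq P$. The optimal control, for which $x(t)\to0$, gives $Q\leq P$.
\end{proof}

\section{Construction of the coefficients}

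\textbf{3.1.} We begin with two properties of $\rho$. The first is the argument behind the theorems of Kwapie\'n \cite{Kwapien} and Maurey \cite{Maurey}.

\begin{proposition}\label{Gauss}
If $X$ has type~2, then for all $x_1,\dots,x_k\in X$
\[
 \Big\|\sum g_ix_i\Big\|_2^2\leq c_X^2\max_{C\in\Q(X)}\sum C[x_i].
\]
In particular, $\|G_\xi\|_2\leq c_X\rho(\xi)$.
\end{proposition}
\begin{proof}
Let $0<\lambda<c_X^{-2}\|\sum g_ix_i\|_2^2$, and let $E\subset X$ be a finite-dimensional subspace containing the $x_i$. Consider the symmetric tensors dominated by some sum $\sum y_l\otimes y_l$ with $y_l\in E$ and $\sum\|y_l\|^2\leq\lambda$. They form a closed convex set. A Gaussian vector with covariance in this set has second moment at most $c_X^2\lambda$, so $\sum x_i\otimes x_i$ lies outside it. A separating form must be nonnegative. After normalization it is an element $C_E\in\Q(E)$ with $\sum C_E[x_i]>\lambda$. Take a pointwise cluster point as $E$ increases.
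\end{proof}

The second property is that a qualitative form of \eqref{Ros} implies the full inequality.

\begin{proposition}\label{Self}
A space $X$ of type~2 is a Rosenthal space if and only if for each $\eps>0$ there are $m$ and $\delta>0$ such that
\begin{equation}\label{Weak}
 \|\xi\|_\infty\leq1,\ \rho(\xi)\leq\delta\quad\Longrightarrow\quad\|\xi^{(m)}\|_2\leq\eps .
\end{equation}
In this case, for each $q\in(2,\infty)$ there are $m_0\geq2$ and $D_0$ such that all random vectors satisfy
\begin{equation}\label{Half}
 \|\eta^{(m_0)}\|_q\leq\tfrac12\|\eta\|_q+D_0\rho(\eta).
\end{equation}
\end{proposition}
\begin{proof}
Clearly \eqref{Ros} implies \eqref{Weak}. Assume \eqref{Weak}. By type~2 it also holds for all multiples of $m$, with $c_X\eps$ in place of $\eps$.

Let $\|\eta\|_q=1$, $\eta'=\eta1_{\{\|\eta\|\leq\lambda\}}$ and $\eta''=\eta-\eta'$. By \eqref{Type} and the scalar Rosenthal inequality,
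\[
 \|(\eta'')^{(m)}\|_q\leq c(\|\eta''\|_2+m^{1/q-1/2})\leq c(\lambda^{1-q/2}+m^{1/q-1/2}).
\]
Fix $\lambda$ so that this is at most $1/4$ for all large $m$. We have $\rho(\eta')\leq\rho(\eta)$ and $\|(\eta')^{(m)}\|_{2q}\leq c\lambda$. By \eqref{Weak} and H\"older's inequality, there are a large $m_0$ and a $\delta>0$ such that $\|(\eta')^{(m_0)}\|_q\leq1/4$ whenever $\rho(\eta)\leq\delta$. If $\rho(\eta)>\delta$, then $\|\eta^{(m_0)}\|_q\leq c_q\leq c_q\rho(\eta)/\delta$. This proves \eqref{Half}.

Take $q=4$, define $\nu>2$ by $m_0^{1/\nu-1/2}=3/4$, and let $\|\xi\|_\nu=1$. Put $n_k=m_0^k$. Let $\xi_{[k]}$ be $\xi$ times the indicator of $\{\|\xi\|\leq n_k^{1/\nu}\}$, and let $a_k=\|\xi_{[k]}^{(n_k)}\|_4$. The vector $\xi_{[k+1]}-\xi_{[k]}$ has norm at most $n_{k+1}^{1/\nu}$. Among $n_{k+1}$ copies of it, the number of nonzero ones is binomial with mean at most $m_0$. So \eqref{Half} gives
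\[
 a_{k+1}\leq\tfrac12a_k+D_0\rho(\xi)+c(3/4)^{k+1},\qquad a_0\leq1 .
\]
Hence $a_k\leq2D_0\rho(\xi)+c(3/4)^k$. Also,
\[
 \|(\xi-\xi_{[k]})^{(n_k)}\|_2\leq c_X\|\xi-\xi_{[k]}\|_2\leq c_Xn_k^{1/\nu-1/2}.
\]
This proves \eqref{Ros} for $m=n_k$. For $n_k\leq m<n_{k+1}$ use $\|\xi^{(m)}\|_2\leq\sqrt{m_0}\,\|\xi^{(n_{k+1})}\|_2$.
\end{proof}

\textbf{3.2.} We now construct $C$. The idea is that controls cannot act on a random state that is small for all forms in $\Q(X)$, so finite cost forces such a state to decay by itself. The distinction between these states and the others is modeled on the Kadec--Pe\l czy\'nski alternative \cite{KP}.

\begin{proposition}\label{Key}
Let $X$ be a Rosenthal space, let $Y$ be reflexive, and let $Y^*$ have type~2. If a system $(U,b)$ in $(X,Y)$ has finite cost, then $U$ has a detecting function.
\end{proposition}
\begin{proof}
Put $\theta=1/2-1/\nu$ and apply Proposition~\ref{Step} with
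\[
 \alpha=\frac1{4(D+1)\Pi}.
\]
The space $V=L^2(0,\tau;Y)$ has a dual of type~2; let $c_*$ be the type constant. Fix $s$ and put $A_k=U_{s+k\tau,s+(k-1)\tau}$. There is a $\mu\geq1$, independent of $s$ and $k$, with the following property. For $A=A_k$ there is an $L\in\Lin(V,X)$, a multiple of the input map, such that $\|A\|,\|L\|\leq\mu$ and
\[
 Ax=Lv(x)+z(x),\qquad\|v(x)\|\leq\|x\|,\quad\|z(x)\|\leq\alpha\|x\| .
\]
The maps $v$ and $z$ are nonlinear in general; we choose them odd. Let $m=2^n$ be so large that $D\mu c_*m^{-\theta/2}\leq1/4$.

\emph{One step.} Let $\xi$ be a random vector, $S=\xi_1+\dots+\xi_m$ and $\varphi=\|\xi^{(m)}\|_2$. Define odd functions $\bar v$ and $\bar z$ by
\[
 \bar v(\xi_i)=\E(v(S)\mid\xi_i),\qquad\bar z(\xi_i)=\E(z(S)\mid\xi_i).
\]
They do not depend on $i$, and $A\xi=L\bar v(\xi)+\bar z(\xi)$. By Theorem~\ref{PisierThm},
\[
 \|\bar z(\xi)^{(m)}\|_2\leq\Pi\alpha\varphi .
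\]
Choose an odd $V^*$-valued function $w$ with $\|w(\xi)\|_2\leq1$ and $\E\langle w(\xi),\bar v(\xi)\rangle=\|\bar v(\xi)\|_2$. Then
\[
 m\|\bar v(\xi)\|_2=\E\Big\langle\sum w(\xi_i),v(S)\Big\rangle\leq c_*\sqrt m\,\|S\|_2=c_*m\varphi .
\]
Hence the event $\Gamma=\{\|\bar v(\xi)\|\leq c_*m^{\theta/2}\varphi\}$ has probability at least $1-m^{-\theta}$. It is invariant under $\xi\mapsto-\xi$. Put
\[
 \xi'=1_\Gamma A\xi=\eta+\zeta,\qquad\eta=1_\Gamma L\bar v(\xi),\quad\zeta=1_\Gamma\bar z(\xi).
\]
The vector $\zeta$ is the mean of $\bar z(\xi)$ and of $(2\cdot1_\Gamma-1)\bar z(\xi)$, and these two vectors have the same law. Therefore $\rho(\zeta)\leq\|\zeta^{(m)}\|_2\leq\Pi\alpha\varphi$. Since $\rho(\xi')\leq\mu\rho(\xi)$, we get $\rho(\eta)\leq\mu\rho(\xi)+\Pi\alpha\varphi$. Now \eqref{Ros} gives
\[
 \|\eta^{(m)}\|_2\leq D\{\mu\rho(\xi)+\Pi\alpha\varphi+\mu c_*m^{-\theta/2}\varphi\}.
\]
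By the choice of $\alpha$ and $m$,
\begin{equation}\label{One}
 \|(\xi')^{(m)}\|_2\leq\tfrac12\|\xi^{(m)}\|_2+D\mu\rho(\xi),\qquad\rho(\xi')\leq\mu\rho(\xi).
\end{equation}

\emph{Iteration.} Fix $\beta>0$ and let
\[
 \Sigma=\{x\in X:\|x\|=1,\ \|A_n\cdots A_1x\|>\beta\}.
\]
Suppose that $\xi$ takes values in $\Sigma$ and $\rho(\xi)\leq\delta$. Note that $\|\xi^{(m)}\|_2\leq2D$. Apply the step above with $A_1,\dots,A_n$ in turn. The resulting vector $\hat\xi$ equals $A_n\cdots A_1\xi$ outside an event of probability at most $n2^{-n\theta}$. If this probability is at most $3/4$, then \eqref{One} yields
\[
 \beta/2\leq\|\hat\xi\|_2\leq2^{n/2}\|\hat\xi^{(m)}\|_2\leq2D\,2^{-n/2}+2D\,2^{n/2}\mu^n\delta .
\]
Choose first $n$ and then $\delta$, independently of $s$, so that this is impossible.

Thus $\rho(\xi)>\delta$ for every random vector with values in $\Sigma$. Symmetrizing a measure on $\Sigma$ does not change the integrals of quadratic forms. So the Ky Fan lemma applies to the convex hull of the functions $C\mapsto C[x]-\delta^2$, $x\in\Sigma$. It gives a $C\in\Q(X)$ with $C[x]\geq\delta^2$ on $\Sigma$. Then $C_s=\mu^{2n}\delta^{-2}C$ satisfies \eqref{Raw} with $n\tau$ in place of $\tau$, and Proposition~\ref{Reg} applies.
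\end{proof}

For finitely many inputs, a combinatorial argument replaces the assumption on $X$.

\begin{proposition}\label{Finite}
Let $X$ be any Banach space and let $Y$ be a finite-dimensional Euclidean space. If $(U,b)$ has finite cost, then $U$ has a detecting function.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{Step} with $\alpha=1/2$. Define $A_k$ as above, and put $L_k=\lambda L_{s+k\tau,s+(k-1)\tau}$. By duality, $\|A_k^*\psi\|\leq\|L_k^*\psi\|+\|\psi\|/2$ for $\psi\in X^*$. Each of the finitely many coordinates of $L_k^*\psi$ has the form $r\mapsto\langle\psi,f(r)\rangle$ with $f$ bounded in $X$. Hence, with $\mu$ independent of $s$ and $k$,
\begin{equation}\label{Summing}
 \Big(\sum_i\|L_k^*\psi_i\|^2\Big)^{1/2}\leq\mu\sup_{|a|\leq1}\Big\|\sum_ia_i\psi_i\Big\| .
\end{equation}
Fix $\beta>0$, and choose $n$ with $2^{1-n}+\mu n2^{2-n}<\beta/2$. Put $\psi^0=\psi$ and $\psi^{k+1}=A_{n-k}^*\psi^k$. The map $W\psi=(L_{n-k}^*\psi^k)_{k=0}^{n-1}$ takes values in a Hilbert space, its norm is bounded in terms of $n$ and $\mu$, and
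\[
 \|\psi^k\|\leq2\|W\psi\|+2^{-k}\|\psi\| .
\]

Let $\psi_1,\dots,\psi_J$ lie in the unit ball, with $\|\psi_i^n-\psi_j^n\|\geq\beta$ for $i\neq j$. Given $d$, Ramsey's theorem shows that if $J$ exceeds a number depending only on $d,n,\mu$, then we can select $2d$ of these functionals for which all the products $(W\psi_i,W\psi_j)$, $i\neq j$, lie in an interval of length $1/d$. Pair them off, and let $\chi_1,\dots,\chi_d$ be the differences. Then $|(W\chi_i,W\chi_j)|\leq2/d$ for $i\neq j$. So $\|W\sum a_i\chi_i\|\leq c_1|a|$ with $c_1=c_1(n,\mu)$, and
\[
 \Big\|\sum a_i\chi_i^k\Big\|\leq(2c_1+2^{1-k}\sqrt d)\,|a| .
\]
By \eqref{Summing}, the numbers $h_k=(d^{-1}\sum_i\|\chi_i^k\|^2)^{1/2}$ satisfy
\[
 h_{k+1}\leq\tfrac12h_k+\mu(2c_1d^{-1/2}+2^{1-k}),\qquad h_0\leq2 .
\]
Thus $\beta\leq h_n<\beta/2+4\mu c_1d^{-1/2}$, which is false for large $d$.

Hence $J$ is bounded independently of $s$. For a maximal family,
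\[
 \|A_n\cdots A_1x\|\leq\max_i|\langle\psi_i^n,x\rangle|+\beta\|x\| .
\]
So \eqref{Raw} holds for $C_s[x]=2\sum_i\langle\psi_i^n,x\rangle^2$, with $n\tau$ and $\sqrt2\beta$ in place of $\tau$ and $\beta$.
\end{proof}

\textbf{3.3.} To construct $B$, we restrict the controls at each time to the range of an operator on a Hilbert space.

\begin{proposition}\label{Hilb}
Let $Y$ be separable and reflexive, and let $X$ and $Y^*$ have type~2. Suppose that for some $\gamma>0$ the system $(e^{\gamma(t-s)}U_{t,s},b)$ has finite cost and a detecting function $C$. Then there are a separable Hilbert space $H$ and a bounded strongly measurable $j\colon\R_+\to\Lin(H,Y)$ such that $(U,bj)$ has finite cost. In the autonomous case $j$ can be taken constant.
\end{proposition}
\begin{proof}
We work with the rescaled system on $I=[s,s+\tau]$, $\tau\geq1$. The constants below do not depend on $s$ or $\tau$. Let $Z$ be the Hilbert space obtained from $C(I;X)$ with the seminorm $(\int_IC[x]\,dt)^{1/2}$. Write a trajectory as $\Phi x_0+Fu$, where $\Phi\colon X\to Z$ and $F\colon L^2(I;Y)\to Z$. The identity
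\[
 (\Phi x_0,z)=(\Phi x_0+Fu,z)-\langle F^*z,u\rangle
\]
and finite cost give $\|\Phi^*z\|^2\leq c(\|z\|^2+\|F^*z\|^2)$. Apply this to $z=\sum\eps_iz_i$. Using \eqref{Type} in $X^*$ and Proposition~\ref{Gauss} in $Y^*$, we obtain
\begin{equation}\label{Pre}
 \sum\|\Phi^*z_i\|^2\leq c\Big\{\sum\|z_i\|^2+\int_I\max_{N\in\Q(Y^*)}\sum N[(F^*z_i)(t)]\,dt\Big\}.
\end{equation}

Consider the convex set of weakly measurable functions $N\colon I\to\Q(Y^*)$, with the topology defined by the functionals $\int_IN(t)[f(t)]\,dt$, $f\in L^2(I;Y^*)$. It is compact: use weak$^*$ compactness in $L^\infty(I)$ for the functions $N(\cdot)[\psi]$, with $\psi$ in a countable dense rational subspace of $Y^*$. The integral of the maximum in \eqref{Pre} equals the maximum of the integral over this set. This is clear for simple functions in place of $F^*z_i$, and follows in general by approximation. The Ky Fan lemma gives one function $N$ with
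\[
 \|\Phi^*z\|^2\leq c\Big\{\|z\|^2+\int_IN(t)[(F^*z)(t)]\,dt\Big\},\qquad z\in Z .
\]
Apply the Gram--Schmidt process for the form $N(t)$ to a dense sequence in $Y^*$, replacing null vectors by zero. This gives measurable functions $f_k(t)$. The formula $j(t)^*\psi=(\langle\psi,N(t)f_k(t)\rangle)_k$ defines strongly measurable contractions $j(t)\colon\ell_2\to Y$ with $N=jj^*$.

The functional $(z,j^*F^*z)\mapsto(\Phi x_0,z)$ has norm at most $c\|x_0\|$. By the Riesz theorem, there is a $v\in L^2(I;\ell_2)$ with
\[
 \|\Phi x_0+Fjv\|^2+\|v\|^2\leq c\|x_0\|^2 .
\]
By \eqref{Det} and \eqref{Point}, the corresponding trajectory satisfies $\|x(s+\tau)\|\leq c\|x_0\|$. For the original system this bound becomes $ce^{-\gamma\tau}\|x_0\|$. Fix $\tau$ with $ce^{-\gamma\tau}\leq1/2$, and define $j$ in this way on each interval $[k\tau,(k+1)\tau)$. Proposition~\ref{Step} shows that $(U,bj)$ has finite cost.

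In the autonomous case take $j$ to be $\tau$-periodic. The function $C$ is also detecting for $U$. Let $v(\cdot\,;x_0)$ be the optimal control of $(U,bj)$ from time $0$ given by Proposition~\ref{LQ}. For $0\leq\sigma<\tau$ put $v_\sigma(t)=v(t-\sigma;U_{\sigma,0}x_0)$ if $t\geq\sigma$, and $v_\sigma(t)=0$ otherwise. Each control $j(t-\sigma)v_\sigma(t)$ has cost at most $c\|x_0\|^2$, and so does their mean over $\sigma$. This mean equals $j_0w(t)$, where
\[
 j_0\colon L^2(0,\tau;\ell_2)\to Y,\qquad j_0f=\frac1\tau\int_0^\tau j(r)f(r)\,dr,
\]
and $w(t)(r)=v_\sigma(t)$ for $\sigma\equiv t-r\pmod\tau$. Since $\|w\|_{L^2}\leq c\|x_0\|$, the constant operator $j_0$ has the required property.
\end{proof}

\section{Systems without a stabilizing feedback}

\textbf{4.1.} Fix $p\in[1,\infty)$. We first reduce the construction to discrete time.

\begin{proposition}\label{Disc}
Let $E_0,E_1,\dots$ be Banach spaces, and let $A_k\in\Lin(E_k,E_{k+1})$ and $L_k\in\Lin(Y,E_{k+1})$ be uniformly bounded. Suppose that for each $a\in E_k$ there is a $w\in Y$ with
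\[
 \|w\|\leq c\|a\|,\qquad\|A_ka+L_kw\|\leq\tfrac12\|a\|,
\]
where $c$ does not depend on $k$. Then there is a system of finite cost in $((\bigoplus E_k)_{\ell_p},Y)$ with the following property. If it has a stabilizing feedback, then for each large $n$ there is a $\Lambda$ such that, for every $k$,
\begin{equation}\label{Lin}
 \Big\|A_{k+n-1}\cdots A_k+\sum_{i=k}^{k+n-1}A_{k+n-1}\cdots A_{i+1}L_iS_i\Big\|\leq1
\end{equation}
for some $S_i\in\Lin(E_k,Y)$ of norm at most $\Lambda$.
\end{proposition}
\begin{proof}
Let $\chi\geq0$ be smooth, supported in $(0,1)$, and of integral one. Write $x_k$ for the $k$th component of $x$, and consider
\[
 x'=-(\ln4)x+\chi(t-k)(4A_kx_k+L_ku),\qquad k\leq t\leq k+1 .
\]
The operator $x\mapsto A_kx_k$ vanishes on $E_{k+1}$, so
\[
 x(k+1)=\tfrac14x(k)+A_kx_k(k)+L_kw_k,\qquad w_k=\int_0^14^{r-1}\chi(r)u(k+r)\,dr .
\]
Constant controls give \eqref{Contr} with $\tau=1$ and $\alpha=3/4$ at integer times. Thus the cost is finite.

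If $x(k)\in E_k$, then $x(i)\in E_k\oplus\dots\oplus E_i$ for $i\geq k$. Hence $y_i=x_i(i)$ satisfies $y_{i+1}=A_iy_i+L_iw_i$. Under a stabilizing feedback, $w_i=S_ix(k)$ with uniformly bounded linear $S_i$, and $\|y_{k+n}\|\leq\|x(k)\|$ for large $n$. This is \eqref{Lin}.
\end{proof}

\textbf{4.2.} For a nonzero random vector $\eta$ in $X$ and a finitely supported sequence $a$, put
\[
 \|a\|_\eta=\Big\|\sum a_i\eta_i\Big\|_p .
\]
This norm is invariant under permutations and changes of sign, so it is monotone in each $|a_i|$. The space $(\R^d,\|\cdot\|_\eta)$ embeds isometrically in $\ell_p(X)$.

\begin{proposition}\label{NoType}
If $X$ does not have type~2, then for each $\delta>0$ there are $\eta$ and $\sigma>0$ such that
\[
 \|a\|_\eta\leq2|a|,\qquad\|a\|_\eta\leq\delta|a|_1,\qquad
 \|a\|_\eta\geq\tfrac13|a|\ \text{ if }|a|_\infty\leq\sigma|a| .
\]
\end{proposition}
\begin{proof}
Let $t_l$ be the supremum of $\|\sum g_jx_j\|_p$ over families of at most $l$ nonzero vectors with $\sum\|x_j\|^2=1$. Then $t_l\to\infty$. Take $t_l\geq1/\delta$ and a family for which this norm is at least $t_l/2$. Let $\eta$ take each of the values $\pm x_j/(t_l\|x_j\|)$ with probability $\|x_j\|^2/2$.

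The second inequality is the triangle inequality. The third follows from \eqref{CLT}, since $G_\eta=t_l^{-1}\sum g_jx_j$. For the first, condition on the indices $j$ chosen by the $\eta_i$, and replace the signs by Gaussian variables at the cost of a factor $\sqrt{\pi/2}$. The sum then has the law of $t_l^{-1}\sum_js_jg_jx_j/\|x_j\|$ with $\sum s_j^2=|a|^2$, so its norm is at most $|a|$.
\end{proof}

\begin{proposition}\label{Chain}
Suppose that $X$ is not a Rosenthal space. Then there is a constant $c$ with the following property. For all $n$ and $\delta\in(0,1)$ there are a dimension $d$ and norms on $\R^d$, defining spaces $E_0,\dots,E_n$ that are $c$-isomorphic to subspaces of $\ell_p(X)$, such that:
\begin{enumerate}
\item $\|a\|_{E_k}\leq c|a|$ for all $a$ and $k$;
\item if $k<n$ and $\|a\|_{E_k}\leq1$, then $a=a'+a''$ with $|a'|\leq c$ and $\|a''\|_{E_{k+1}}\leq1/4$;
\item some random vector $\xi$ satisfies $|\xi|=1$, $\|\xi\|_{E_n}\geq1/c$, and $\rho(\xi)\leq3\delta$ in $E_0$.
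\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Case 1: $X$ does not have type~2.} We choose the norms from Proposition~\ref{NoType} in the order $k=0,\dots,n$, with parameters $\delta_k$ and $\sigma_k$, starting with $\delta_0=\delta$. Let $\|a\|_{E_k}\leq1$. Then $|a|_\infty\leq1/\|e_1\|_{E_k}$, and hence
\[
 |a|\leq R_k:=\max\{3,\ 1/(\sigma_k\|e_1\|_{E_k})\}.
\]
Let $a''$ consist of the coordinates of modulus greater than $\sigma_k$, and let $a'=a-a''$. If $|a'|>3$, then $|a'|_\infty\leq\sigma_k|a'|$ and $\|a'\|_{E_k}>1$, which is impossible. Also $|a''|_1\leq R_k^2/\sigma_k$. So property~2 holds if $\delta_{k+1}\leq\sigma_k/(4R_k^2)$.

Take $d\geq\sigma_n^{-2}$ and $\xi=d^{-1/2}\sum\eps_ie_i$. Then $\|\xi\|_{E_n}\geq1/3$, and $\E\,C[\xi]=d^{-1}\sum C[e_i]\leq\delta^2$ for $C\in\Q(E_0)$.

\emph{Case 2: $X$ has type~2.} By Proposition~\ref{Self}, there is an $\eps>0$ such that for every $m$ we can find $\eta$ with $\|\eta\|_\infty\leq1$, $\|\eta^{(m)}\|_2>\eps$, and $\rho(\eta)$ as small as we wish. By \eqref{Type}, $\|\sum a_i\eta_i\|_q\leq c_q|a|$ for $q<\infty$.

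Let $a\in\R^m$, and let $w$ be the sum of its $m$ cyclic shifts taken with independent signs. By Khinchin's inequality, $\E|w_i|\geq|a|/\sqrt3$. Monotonicity, Jensen's inequality and the type~2 of $L^2(\Omega;X)$ give
\[
 \frac{|a|}{\sqrt3}\,\eps\sqrt m\leq\E_w\Big\|\sum w_i\eta_i\Big\|_2\leq c_X\sqrt m\,\Big\|\sum a_i\eta_i\Big\|_2 .
\]
The inequality $\|\cdot\|_2\leq\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ transfers this lower bound to $L^p$. On the other hand, by \eqref{CLT} and Proposition~\ref{Gauss}, the ratio $\|a\|_\eta/|a|$ tends to a limit not exceeding $c\rho(\eta)$ as $|a|_\infty/|a|\to0$. Consequently there is an $\eps_1>0$ such that for all $m$ and $\delta'>0$ we can find $\eta$ and $R$ with
\begin{equation}\label{Plateau}
 \|a\|_\eta\geq\eps_1|a|\ \text{ if }\#\operatorname{supp}a\leq m,\qquad
 \|a\|_\eta\leq\delta'|a|+R|a|_\infty\ \text{ for all }a .
\end{equation}

This time we choose the norms in the order $k=n,\dots,0$. Put $\delta_k=16^{-k}\delta$. Take $m_n=1$, and for $k<n$ take $m_k$ with $R_{k+1}/(\eps_1\sqrt{m_k})\leq1/8$. Let $\eta$ and $R_k$ satisfy \eqref{Plateau} for $m_k$ and $\delta_k$, and set
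\[
 \|a\|_{E_k}=\|a\|_\eta+\delta_k|a| .
\]
These spaces embed uniformly in $\ell_p(X)$, because Euclidean spaces embed uniformly in $\ell_p$.

Let $\|a\|_{E_k}\leq1$, and let $a'$ consist of the $m_k$ coordinates of largest modulus. Then $|a'|\leq1/\eps_1$, $|a''|_\infty\leq1/(\eps_1\sqrt{m_k})$ and $|a''|\leq1/\delta_k$. Hence
\[
 \|a''\|_{E_{k+1}}\leq2\delta_{k+1}/\delta_k+1/8=1/4 .
\]
Finally, take $d\geq(R_0/\delta)^2$, and let $\xi$ be uniformly distributed on the vectors $\pm e_i$. Then $\|\xi\|_{E_n}\geq\eps_1$, and for $C\in\Q(E_0)$
\[
 \E\,C[\xi]=\E\,C\Big[d^{-1/2}\sum\eps_ie_i\Big]\leq(2\delta+R_0d^{-1/2})^2\leq9\delta^2 .\qedhere
\]
\end{proof}

\section{Main result}

\begin{theorem}\label{Main}
Let $X$ and $Y$ be nonzero Banach spaces, with $Y$ separable and reflexive. Consider the following statements.
\begin{enumerate}
\item[(a)] $X$ is a Rosenthal space and $Y^*$ has type~2.
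\item[(b)] For every closed subspace $X_0\subset X$ and every system $(U,b)$ of finite cost in $(X_0,Y)$, there are bounded nonnegative functions
\[
 C\colon\R_+\to\Lin(X_0,X_0^*),\qquad N\colon\R_+\to\Lin(Y^*,Y),
\]
weakly continuous and strongly measurable, respectively, such that Eq.~\eqref{Ric} with $B=bNb^*$ has a unique bounded nonnegative solution $P$, and $K=-Nb^*P$ is a stabilizing feedback. For an autonomous system, $C$, $N$ and $P$ can be taken constant.
\item[(c)] For every closed subspace $X_0\subset X$, every system of finite cost in $(X_0,Y)$ has a stabilizing feedback.
\end{enumerate}
Then (a) implies (b), and (b) implies (c). If $\ell_p(X)$ embeds isomorphically in $X$ and $\ell_q(Y^*)$ embeds isomorphically in $Y^*$ for some $p,q\in[1,\infty)$, then the three statements are equivalent. If $\dim Y<\infty$, then (b) holds for every $X$.
\end{theorem}
\begin{proof}
Assume (a). Then $X_0$ is a Rosenthal space and has type~2. By Proposition~\ref{Step}, the system $(e^{\gamma(t-s)}U_{t,s},b)$ has finite cost for some $\gamma>0$. Proposition~\ref{Key} gives a detecting function $C$ for it, and $C$ is also detecting for $U$. Take $j$ from Proposition~\ref{Hilb} and apply Proposition~\ref{LQ} to $(U,bj)$. This proves (b) with $N=jj^*$. In the autonomous case $C$ and $j$ are constant, and then $P$ is constant by uniqueness.

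If $\dim Y<\infty$, give $Y$ a Euclidean norm and use Propositions~\ref{Finite} and~\ref{LQ}. The implication from (b) to (c) is trivial. It remains to show that, under the embedding assumptions, (c) fails whenever (a) does. These assumptions make $Y$ infinite-dimensional.

Suppose that $X$ is not a Rosenthal space. Dvoretzky's theorem in $Y^*$ gives, for each $d$, a contraction $Q\colon Y\to\ell_2^d$ under which every $a$ has a preimage of norm at most $3|a|$. On a chain $E_0,\dots,E_n$ from Proposition~\ref{Chain} put $A_k=2I$ and $L_k=Q$. Properties~1 and~2 give the hypotheses of Proposition~\ref{Disc}: choose $w$ with $Qw=-2a'$. Arrange the chains for all $n$ and all $\delta=1/2,1/3,\dots$ in one sequence, joining them by zero operators. We obtain a system of finite cost in a space isomorphic to a closed subspace of $\ell_p(X)$, and hence of $X$.

If it had a stabilizing feedback, then for a large $n$ inequality \eqref{Lin} would give, on each chain of length $n$,
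\[
 2^n\|a\|_{E_n}\leq\|a\|_{E_0}+c\,2^n|QSa|,\qquad S\in\Lin(E_0,Y),\quad\|S\|\leq\Lambda .
\]
Substituting the vector $\xi$ from property~3, we get $2^n/c\leq c+3c\,2^n\Lambda\delta$. Since $\Lambda$ does not depend on $\delta$, it follows that $2^n\leq c^2$ for all large $n$. This is a contradiction.

Now suppose that $Y^*$ does not have type~2. We use badly complemented Euclidean sections, as in \cite{FLM}. Apply Proposition~\ref{NoType} to $Y^*$ with exponent $q$ and parameter $\delta$. For every $d$ there is a linear map $J\colon\R^d\to Y^*$ with $\|a\|_\eta/c\leq\|Ja\|\leq\|a\|_\eta$, where $c$ does not depend on $d$ or $\delta$. For large $d$, most points of the sphere satisfy $|a|_\infty\leq\sigma$. So Theorem~\ref{MilmanThm} gives a subspace $Z\subset\ell_2^d$ with $\dim Z\geq c_0d$ and
\[
 |z|/(6c)\leq\|Jz\|\leq2|z|,\qquad z\in Z .
\]
Define $Q\colon Y\to Z$ by $Q^*=J|_Z$. Then $\|Q\|\leq2$, and every $z$ has a preimage of norm at most $7c|z|$.

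Form a chain of $n+1$ copies of $Z$ with $A_k=2I$ and $L_k=Q$, and join these chains as before. Proposition~\ref{Disc} gives a system of finite cost in a space that embeds in $\ell_p$, and hence in $X$. If it had a stabilizing feedback, then \eqref{Lin}, divided by $2^n$, would give an $S\in\Lin(Z,Y)$ with $\|I-QS\|\leq1/2$ and $\|S\|\leq\Lambda$, where $\Lambda$ does not depend on $\delta$. Thus $|S^*Jz|\geq|z|/2$ on $Z$. Computing the Hilbert--Schmidt norm of $S^*J\colon\ell_2^d\to Z$, we find
\[
 c_0d/4\leq\sum_{i=1}^d|S^*Je_i|^2\leq d\Lambda^2\delta^2 .
\]
This is false for small $\delta$.
\end{proof}

The condition on $X$ can be checked from the smoothness of the norm.

\begin{corollary}\label{Smooth}
Suppose that $X$ has an equivalent norm that is twice Fr\'echet differentiable away from zero, with second derivative bounded and uniformly continuous on the unit sphere. Then $X$ is a Rosenthal space. Hence (b) holds for every separable reflexive $Y$ whose dual has type~2.
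\end{corollary}
\begin{proof}
We use Lindeberg's method. Let $\chi$ be smooth, convex and nondecreasing, with $\chi=0$ near zero and $\chi(t)=t-1$ for $t\geq2$. The function $f(x)=\chi(\|x\|^2)$ is convex, and $f(x)\geq\|x\|^2-1$. Its second derivative takes values in $c\,\Q(X)$ and has a modulus of continuity $\varpi$ on $X$.

Let $\|\xi\|_\infty\leq1$ and $\lambda>0$. Add the summands of $\lambda\xi^{(m)}$ one at a time and expand $f$ by Taylor's formula. The linear terms have mean zero, so
\[
 \|\xi^{(m)}\|_2^2\leq\lambda^{-2}\{1+\E f(\lambda\xi^{(m)})\}\leq\lambda^{-2}+c\rho(\xi)^2+\varpi(\lambda/\sqrt m).
\]
This gives \eqref{Weak}. Letting $m\to\infty$ and then $\lambda\to\infty$ gives type~2. Now apply Proposition~\ref{Self}.
\end{proof}

For Bochner spaces the answer takes the following form. The part of the proof that concerns \eqref{Ros} alone parallels results in \cite{Ledoux}.

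\begin{corollary}\label{Bochner}
Let $X=L^p(0,1;E)$ and $Y=L^q(0,1;F)$, where $1\leq p<\infty$, $1<q<\infty$, the Banach spaces $E$ and $F$ are nonzero, and $F$ is separable and reflexive. Then (b) and (c) hold if and only if $q\leq2$, the space $F^*$ has type~2, and one of the following is true:
\begin{enumerate}
\item $p>2$ and $E$ is a Rosenthal space;
\item $p=2$ and $E$ is isomorphic to a Hilbert space.
\end{enumerate}
In particular, $E$ is isomorphic to a Hilbert space if and only if every system of finite cost with controls in $\ell_2$ and states in a closed subspace of $L^2(0,1;E)$ has a stabilizing feedback.
\end{corollary}
\begin{proof}
The embedding assumptions hold, and $Y^*$ has type~2 exactly when $q\leq2$ and $F^*$ has type~2. If $X$ is a Rosenthal space, then so is $E$, and type~2 forces $p\geq2$.

Let $p>2$ and let $E$ be a Rosenthal space. Then $X$ has type~2. Let the values of $\xi$ be step functions. Iterate \eqref{Half} in $E$ with exponent $p$ at each point of $(0,1)$, and integrate. For $m=m_0^k$ this gives
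\[
 \|\xi^{(m)}\|_p\leq2^{-k}\|\xi\|_p+2D_0\|\rho(\xi(\cdot))\|_{L^p(0,1)} .
\]
The forms $f\mapsto\int h(t)C_t[f(t)]\,dt$ belong to $\Q(X)$ for all step functions $C_t\in\Q(E)$ and $h\geq0$ with $\|h\|_{p/(p-2)}\leq1$. Hence $\|\rho(\xi(\cdot))\|_{L^p}\leq\rho(\xi)$. By density, \eqref{Weak} holds in $X$.

Let $p=2$. A Hilbert space is a Rosenthal space, because $\rho(\xi)=\|\xi^{(m)}\|_2$ there. Conversely, assume \eqref{Ros} in $X$, and let $\eta$ be a random vector in $E$. Realize $\eta_1,\dots,\eta_d$ as elements of $X$, and let $\xi$ be uniformly distributed on the $\pm\eta_i$. Averaging over signs gives $\rho(\xi)\leq\|\eta^{(d)}\|_2$. For fixed $m$ we have $\|\xi^{(m)}\|_2\to\|\eta^{(m)}\|_2$ as $d\to\infty$. Thus
\[
 \|\eta^{(m)}\|_2\leq D\{\|G_\eta\|_2+m^{1/\nu-1/2}\|\eta\|_2\}.
\]
Replace $\eta$ by $\lambda^{-1/2}1_\Gamma\eta$, where $\Gamma$ is an independent event of probability $\lambda$. The right-hand side does not change, and the left-hand side becomes at least $(1-\lambda)^{(m-1)/2}\|\eta\|_2$. Letting $\lambda\to0$ and then $m\to\infty$, we get $\|\eta\|_2\leq D\|G_\eta\|_2$. So $E$ has type~2 and Gaussian cotype~2, and it is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kwapien}.
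\end{proof}

\begin{remark}
In Corollary~\ref{Smooth} it is not enough that the squared norm have a Lipschitz derivative, even for autonomous systems with Hilbert controls. Let $w(y)=e^{-y^3}$, and let $X$ be the space of functions on $\R$ with the norm
\[
 \|f\|^2=\inf\{\|g\|_{L^2}^2+\|wh\|_{L^4}^2:f=g+h\}.
\]
As a quotient of $L^2\oplus_2L^4$, it has the stated smoothness. Put $U_{t,0}f=e^tf(\cdot-t)$, and let $b$ be the inclusion of $L^2(\R)$. The control $-U_{t,0}g$ on $[0,1]$ brings $g$ to zero, while $\|wU_{t,0}h\|_{L^4}\leq e^{t-t^3/4}\|wh\|_{L^4}$. So the cost is finite.

A stabilizing feedback would give $\|U_{\tau,0}f\|\leq C[f]^{1/2}+\|f\|$ for some $\tau>0$, where $C[f]$ is a multiple of the energy of the feedback control. Split $[a,a+1]$ into $d$ equal intervals $I_i$, and put $f_i=\sqrt d\,1_{I_i}$. Then $\|f_i\|\leq1$ and
\[
 d^{-1}\sum C[f_i]=\E\,C\Big[\sum\eps_i1_{I_i}\Big]\leq\|C\|\,w(a)^2 .
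\]
Since $\|f_i(\cdot-\tau)/w\|_{L^{4/3}}=O(d^{-1/4})$, pairing with $f_i(\cdot-\tau)$ shows that $\|U_{\tau,0}f_i\|\to e^\tau$ as $d\to\infty$, uniformly in $i$. Letting $d\to\infty$ and then $a\to\infty$ gives $e^\tau\leq1$, a contradiction.
\end{remark}

\begin{remark}
Subspaces cannot be omitted from (c). The proof of Proposition~\ref{Finite} uses $\dim Y<\infty$ only through \eqref{Summing}. By Grothendieck's theorem \cite[Ch.~3]{DJT}, that inequality also holds when $X=L^1(0,1)$ and $Y=\ell_2$. Thus every system of finite cost in this pair has a Riccati feedback, although $L^1$ is not a Rosenthal space. We do not characterize the pairs satisfying (c) when the embedding assumptions are dropped.
\end{remark}

\end{document}
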